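# Irrelevance in Hindsight: Simulating a Node from Its Independence-Based Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

An independence-based hypercube says that some parents of a node were irrelevant to the value that the node took. We ask whether a node whose table is covered by hypercubes assigning at most $c$ parents can be sampled by reading few of its parents. In general it cannot, even when the parents are independent fair coins. There are many-valued nodes for which $2^{\Omega(c)}$ reads are needed just to name a value of nonzero probability. There are others, with $n$ parents and $c$ polylogarithmic in $n$, for which 99% of the parents must be read. We also give an exact sampling algorithm. If the hypercubes are disjoint and use $s$ different sets of parents, and the parents are independent, it makes $O(c^2)\,4^{\sqrt{\log s\,\log(2c+1)}}$ reads on average. A factor of $2^{\Omega(\sqrt{\log s})}$ is unavoidable.

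## 1 INTRODUCTION

Reasoning with a large belief network depends on being able to ignore most of it. In explanation, this is done by leaving irrelevant nodes unassigned. The algorithm of [Shimony, 1991] builds its explanations from *independence-based (IB) hypercubes*, each of which assigns a node and enough of its parents to fix the probability of the node's value. The same objects were later used for approximate belief updating [Santos and Shimony, 1994], [Santos *et al.*, 1996]. In random simulation, nodes are ignored by being lazy: a parent is evaluated only when its value is called for, as in [Kumar and Kuželka, 2021].

The two kinds of irrelevance differ in their timing. A hypercube is chosen after the value of the node is known, whereas a simulator must decide what to ignore beforehand. For the context-specific independence of [Boutilier *et al.*, 1996] this matters little, because a context fixes the whole conditional distribution of the node. A hypercube fixes the probability of just one value, and different values may depend on different parents.

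Consider a node that picks a parent at random and reports its name and value. Every parent affects the distribution of this node in every context. Yet each value depends on only one parent, and one read suffices for simulation. More generally, a node that reports the transcript of any randomized procedure making $c$ reads has hypercubes that assign at most $c$ parents. We ask about the converse. *If in hindsight only $c$ parents are ever relevant, can the node be generated by reading a number of parents polynomial in $c$?*

We show that the answer is no, even in a network consisting of independent fair coins and a single child (theorems 4 and 5). The child has many values, as it must, and its existence is proved by a probabilistic argument. We then give an exact simulation algorithm for disjoint hypercubes. With independent parents, its bound on the number of reads comes close to the lower bound (theorem 8).

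In the rest of this section we define our terms and review what was known.

### 1.1 HYPERCUBES AND SIMULATORS

Let $v$ be a node with parents $1,\dots,n$. All nodes have finitely many values. A *row* $x$ is an assignment to all the parents, and an *entry* is a pair $(a,x)$, where $a$ is a value of $v$. We write $P(a|x)$ for the conditional probability at that entry, and call $a$ *possible* at $x$ if $P(a|x)>0$. The symbol $\log$ denotes the logarithm to base 2.

**Definition 1** *An* IB hypercube *$H$ assigns a value $a$ to $v$ and values to a set $S_H$ of parents, in such a way that $P(a|x)$ is the same number $p_H$ for all rows $x$ that agree with $H$. We say that $H$* contains *these entries $(a,x)$, and call $S_H$ its* scope.

This is Shimony's definition. His algorithm precomputes the maximal hypercubes of each node, which form a cover in the following sense.

**Definition 2** *A* cover of width $c$ *is a set of IB hypercubes, with scopes of size at most $c$, such that every entry is contained in at least one of them. The cover is* disjoint *if every entry is contained in exactly one.*

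**Definition 3** *A* simulator *is a randomized procedure that adaptively reads parents of an unknown row $x$, and then outputs a value of $v$. It is* exact *if, for every $x$ and $a$, it outputs $a$ with probability $P(a|x)$.*

The simulator knows the network. We count only its reads, and not its computation.

### 1.2 EARLIER RESULTS

For nodes with few values the answer to our question is yes. This follows from the classical conversion of certificates into decision trees, found in [Blum and Impagliazzo, 1987] among others. We include the proof for reference.

**Theorem 1** *Let $v$ have $m$ values and a cover of width $c$. Then $v$ has a disjoint cover of width $2c^2$, and an exact simulator making at most $2c^2(m-1)$ reads. If the parents are binary, it also has an exact simulator making at most $2c^2 2^c$ expected reads on every row.*

Proof: We first compute $P(a|x)$ for one value $a$. Let $H$ be a hypercube of the cover containing $(a,x)$. While $P(a|x)$ is undetermined, choose two hypercubes for $a$ that agree with the reads so far and have different probabilities, and read both scopes. One of the two has probability different from $p_H$. It therefore contradicts $H$ at some parent, which must have been unread. Each round thus reads a new member of $S_H$, and $2c^2$ reads suffice.

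The leaves of these decision trees form the disjoint cover. Running the trees for $m-1$ values determines the distribution of $v$.

For the last claim, let $p_a^*=\max_x P(a|x)$. The average of $P(a|x)$ over all rows is at least $2^{-c}p_a^*$, so $\sum_a p_a^*\le 2^c$. Propose $a$ with probability proportional to $p_a^*$, and accept it with probability $P(a|x)/p_a^*$. The expected number of proposals until acceptance is $\sum_a p_a^*$. Q.E.D.

A disjoint cover is a system of weighted subcubes whose weights sum to 1 at every row. For binary parents, such systems are the feasible solutions of the *partition bound* of [Jain and Klauck, 2010]. If the system is a mixture of actual partitions, it can be simulated with $c^2$ reads [Jain *et al.*, 2014]. Nearly quadratic gaps between partitions and decision trees appear in [Ambainis *et al.*, 2016].

Independent inputs have been the favorable case. It is shown in [Harsha *et al.*, 2016] that a Boolean function whose partition bound is $2^b$ can be computed, with error 0.49 under any product distribution, using $O((b\log b)^2)$ reads. A related bound is given in [Smyth, 2002].

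With independent parents, the scope of the hypercube that occurs is also a *local set* in the sense of [Schramm and Sheffield, 2013]: given the set and the values on it, the other parents retain their prior distribution. An example in [Köhler-Schindler and Steif, 2024] shows that a local set need not come from a mixture of partitions.

In the following sections we first show that the gap can be exponential under the uniform distribution. We then present the simulation algorithm, prove it correct, and bound its cost.

## 2 NODES THAT ARE HARD TO SIMULATE

We describe the construction informally, define it with general parameters, and then choose the parameters in two ways. Throughout this section the parents take values $\pm1$.

### 2.1 THE IDEA

The polynomial $1+z_1z_2+z_2z_3+z_1z_3$ equals 4 if its three arguments agree, and 0 otherwise. It has degree two, but all three arguments must be fixed in order to guarantee that it is nonzero. This example comes from [Nisan and Szegedy, 1994]. A product of $h$ copies has degree $2h$ and requires $3h$ arguments.

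Each value of our node is a list of $3h$ parents, some of them negated. Its conditional probability is proportional to this product, evaluated on the list. For the probabilities to sum to 1, only monomials of degree at most $2h$ need to cancel. A random collection of roughly $n^{2h}$ lists can be weighted so that they cancel exactly.

A collection of that size lets a simulator choose only about $2h$ members of a list from among the parents it has already read. The remaining members are fresh coins, and are exponentially unlikely to come out right.

Exact cancellation on a random support was studied in [Austrin and Håstad, 2011]. The last step, which charges each success to a list that has been largely read, follows the classical query lower bound of [Yamakawa and Zhandry, 2022].

### 2.2 FORMAL CONSTRUCTION

**Definition 4** *Let $1\le t\le r\le k$ be integers. A function $\rho:\{\pm1\}^k\to[0,\infty)$ is a $(t,r,\theta)$-*gadget* if:*

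1. *Its mean is 1, and its degree as a multilinear polynomial is at most $t$.*
2. *Whenever $r$ arguments are fixed, in any way, and the others are independent fair coins, the probability that $\rho>0$ is at most $\theta$.*

Fix a gadget and an integer $L\ge1$ with $kL\le n$. A *clause* $a$ consists of disjoint groups of parents $G_1,\dots,G_k$, each of size $L$, and signs $\sigma\in\{\pm1\}^k$. Let $S_a$ be the union of its groups, and define

$$\rho_a(x)=\rho\Big(\sigma_1\prod_{u\in G_1}x_u,\ \dots,\ \sigma_k\prod_{u\in G_k}x_u\Big).$$

We draw $M$ clauses independently and uniformly, where

$$B=(k+1)^t,\qquad D=n^{Lt},\qquad M=4B^2(D+1). \tag{1}$$

**Theorem 2** *With probability at least $3/4$, there is a probability distribution $\pi$ on the $M$ clauses such that*

$$\sum_a \pi_a\,\rho_a(x)=1\quad\text{for every row } x. \tag{2}$$

Proof: The function $f_a=\rho_a-1$ lies in the space $V$ spanned by the nonconstant multilinear monomials of degree at most $Lt$. The dimension of $V$ is at most $D$. Give $V$ any inner product. We must show that 0 is in the convex hull of the $f_a$.

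We first claim that, for a fixed $\lambda\in V$ and a random clause $a$,

$$\Pr[\langle\lambda,f_a\rangle\le0]\ge 1/B. \tag{3}$$

Fix the groups of $a$. Then $\langle\lambda,f_a\rangle$ is a multilinear polynomial $g(\sigma)$ of degree at most $t$, with no constant term. By Carathéodory's theorem, there is a distribution on at most $\sum_{i\le t}\binom ki\le B$ sign vectors $\tau$ under which all monomials of degrees $1,\dots,t$ have mean zero. For every $\sigma$, the mean of $g(\sigma\tau)$ over $\tau$ is then zero, where the product is coordinatewise. Hence $g(\sigma\tau)\le0$ for some $\tau$ in the support. For each fixed $\tau$ the vector $\sigma\tau$ is uniform, so the union bound gives (3).

We now use a sample compression argument, in the manner of [Littlestone and Warmuth, 1986]. Suppose that the hull misses 0, and let $\lambda$ be its point nearest to 0. Then $\langle\lambda,f_a\rangle>0$ for all $M$ clauses. The point $\lambda$ lies in the hull of some $D+1$ of the $f_a$, and is also the nearest point of that smaller hull. It is therefore determined by those $D+1$ clauses.

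For each fixed choice of $D+1$ indices, the remaining clauses are independent of the point so determined. By (3), the probability that the hull misses 0 is at most

$$\binom{M}{D+1}\Big(1-\frac1B\Big)^{M-D-1}\le\big(4eB^2e^{-3B}\big)^{D+1}\le\frac14,$$

since $B\ge2$. Q.E.D.

Given $\pi$, the values of $v$ are the clauses with $\pi_a>0$, and its table is

$$P(a|x)=\pi_a\,\rho_a(x). \tag{4}$$

By (2), this is a conditional distribution. Since $\rho_a$ depends only on $S_a$, the value $a$ together with any assignment to $S_a$ is an IB hypercube. These hypercubes form a disjoint cover of width $c=kL$, with at most $M$ scopes.

**Theorem 3** *Let $Q\le n$ be a positive integer such that*

$$32\,(k+1)^{3r}\,n^{Lt+1}\,(Q/n)^{Lr}\le1. \tag{5}$$

*Then the clauses can be chosen so that (2) holds and, when the parents are independent fair coins, every simulator making at most $q$ reads satisfies the following:*

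1. *If $q\le Q$, the probability that it reads all of $S_a$ for some possible value $a$ is at most $q\theta$.*
2. *If $q+c\le Q$, the probability that it outputs a possible value is at most $(q+c)\theta$.*

Proof: Say that a set $U$ of parents *exposes* a clause if it contains at least $r$ of the clause's groups. A fixed $U$ with $|U|\le Q$ exposes a random clause with probability at most $\beta=k^r(Q/n)^{Lr}$. Since $M\le 8(k+1)^{2r}n^{Lt}$, condition (5) gives $nM\beta\le1/4$.

For $1\le u\le Q$, the probability that some set of size $u$ exposes $u$ or more clauses is at most $(nM\beta)^u$. The sum of these bounds is at most $1/3$. By theorem 2, we can therefore fix clauses for which (2) holds and every $U$ with $|U|\le Q$ exposes at most $|U|$ clauses.

It suffices to consider deterministic simulators, as we can average over the random choices. Let $E_a$ be the event that the set of parents read comes to expose $a$. Each read completes at most one group of $a$, so at the first moment of exposure exactly $r$ groups are complete. Each other group contains an unread parent. Given the history up to that moment, the other $k-r$ arguments of $\rho$ are thus independent fair coins. By definition 4,

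$$\Pr[E_a\text{ and }\rho_a(x)>0]\le\theta\Pr[E_a].$$

At most $q$ clauses are ever exposed, so $\sum_a\Pr[E_a]\le q$. A clause whose scope has been read is exposed, and the first claim follows.

For the second claim, let the simulator finish by reading the scope of its output, at a cost of at most $c$ further reads, and apply the first claim. Q.E.D.

### 2.3 LOWER BOUNDS

Our first choice of parameters makes the cost exponential in the width.

**Theorem 4** *For every sufficiently large $c$ divisible by 30, there is a node with $2^{5c}$ binary parents, at most $2^{4c^2}$ values, and a disjoint cover of width $c$ with at most $2^{4c^2}$ scopes, that has the following property. When the parents are independent fair coins, a simulator making at most $q$ reads outputs a possible value with probability at most*

$$(q+c)\,2^{-c/5}.$$

*In particular, an exact simulator makes at least $2^{c/5-2}-c/2$ reads on average.*

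Proof: Let $L=1$ and $k=c$. Split the arguments into $c/3$ triples, and let $\rho$ be the product of $1+z_1z_2+z_2z_3+z_1z_3$ over the triples. It is nonnegative, with mean 1 and degree $t=2c/3$.

Let $r=7c/10$. A triple with $f$ free arguments is constant with probability at most $2^{-\min(f,2)}\le2^{-2f/3}$. There are $3c/10$ free arguments in all, so we may take $\theta=2^{-c/5}$.

Let $n=2^{5c}$ and $Q=2^{c/5}$. The logarithm of the left side of (5) is

$$5c\cdot\frac{2c}{3}-\frac{24c}{5}\cdot\frac{7c}{10}+O(c\log c)=-\frac{2}{75}c^2+O(c\log c),$$

which is negative for large $c$. Also, $\log M=\frac{10}{3}c^2+O(c\log c)\le4c^2$. Theorem 3 gives the stated probability when $q+c\le Q$, and otherwise the bound exceeds 1.

Finally, suppose that an exact simulator makes $\bar q$ reads on average. Cut off at $2\bar q$ reads, it still outputs a possible value with probability at least $1/2$. Hence $(2\bar q+c)2^{-c/5}\ge1/2$. Q.E.D.

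Together with theorem 1, this shows that the worst cost of exact simulation with binary parents is $2^{\Theta(c)}$, whether the row is adversarial or uniformly random. Our second choice of parameters forces the simulator to read almost every parent.

**Theorem 5** *Fix $0<\gamma<1$. For every sufficiently large $n$, there is a node with $n$ binary parents and a disjoint cover of width $O(\log^4n\,\log\log n)$, the constant depending on $\gamma$, that has the following property. When the parents are independent fair coins, a simulator making at most $(1-\gamma)n$ reads outputs a possible value with probability at most $1/n$.*

Proof: Let $g=\lceil(10/\gamma)\ln n\rceil$. Take $h$ blocks of $b=4g^2$ arguments each, with $h$ to be chosen, so that $k=bh$. Let $\rho$ be the product over the blocks of

$$(z_1+\dots+z_b)^2/b.$$

It is nonnegative, with mean 1 and degree $t=2h$. It vanishes whenever some block sums to zero.

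Fix $r=gh$ arguments. At least $h/2$ blocks have at most $2g$ fixed arguments. In such a block, the number $N$ of free arguments lies between $2g^2$ and $4g^2$. The sum of the fixed arguments has the same parity as $N$, and absolute value at most $2g\le\sqrt{2N}$. By Stirling's formula, the block sums to zero with probability at least $\kappa/g$, for an absolute constant $0<\kappa\le1$. The blocks are independent. With $h=\lceil(4g/\kappa)\ln n\rceil$, the probability that $\rho>0$ is therefore at most $e^{-\kappa h/(2g)}\le n^{-2}$, and we take $\theta=n^{-2}$.

Let $L=\lceil(16/\gamma)\ln(k+1)\rceil$ and $Q=\lfloor(1-\gamma/2)n\rfloor$. Then $(Q/n)^{Lr}\le e^{-\gamma Lr/2}$. The choices of $g$ and of $L$ give, respectively,

$$e^{-\gamma Lr/4}\le n^{-5Lh/2}\le n^{-(Lt+1)},\qquad e^{-\gamma Lr/4}\le(k+1)^{-4r}.$$

Since $(k+1)^r\ge32$, multiplying these inequalities yields (5).

We have $k=O(\log^4 n)$ and $L=O(\log\log n)$, so $c=kL$ is as stated. For large $n$ we also have $(1-\gamma)n+c\le Q$. Theorem 3 now bounds the probability by $n\theta=1/n$. Q.E.D.

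Approximate simulation is ruled out as well. The true value of $v$ is always possible. In theorem 4, the joint distribution of the row and the simulator's output is thus at total variation distance at least $1-(q+c)2^{-c/5}$ from the true one.

Zeros in the table are not essential for this. Replacing $\rho_a$ in (4) by $(1-\eta)\rho_a+\eta$, for $0<\eta<1$, gives a strictly positive network with the same cover. The bound on the distance decreases by at most $\eta$.

Theorem 4 also shows that the result of [Harsha *et al.*, 2016] does not extend from Boolean functions to relations. The partition bound of a relation is the minimum of $\sum w_{a,A}2^{|A|}$ over nonnegative weights on pairs of an output $a$ and a partial assignment $A$. At every input, the weights of the consistent pairs must sum to 1, and all but an allowed error must lie on correct outputs.

For the relation "$a$ is possible at $x$", the numbers $p_H$ are such weights, with no error. Averaging (2) over the rows shows that they sum to $2^c$, so the partition bound is at most $4^c$. Nevertheless, constant success probability under the uniform distribution requires $\Omega(2^{c/5})$ reads.

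Finally, the scope of the true value of $v$ is a local set of size $c$. By the first part of theorem 3, a procedure making $q$ reads covers this set with probability at most $q2^{-c/5}$.

## 3 FLOW SIMULATION ALGORITHM

The node of theorem 4 is allowed $2^{4c^2}$ scopes. We now show that exponential cost with independent parents requires $2^{\Omega(c^2)}$ of them. In this section $v$ has a disjoint cover of width $c\ge1$, and neither $v$ nor its parents need be binary.

### 3.1 THE IDEA

The simulator invents a reference row $y$. It expresses the weight of each hypercube at the true row $x$ as a sum of signed corrections, one for each set of parents that is switched from $y$ to $x$. The total weight is 1 at every row, so the corrections for any nonempty set cancel across the hypercubes.

This cancellation is a conservation law for a flow. The simulator follows the flow at random, reading only what it needs in order to take the next step. The method is a weighted form of the involution principle of [Garsia and Milne, 1981].

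To shorten the walk, we merge the sets of parents into intervals, each with a small bottom set and a top set of moderate size. This device is borrowed from the fingerprints and containers of [Kleitman and Winston, 1982].

### 3.2 FORMAL DEFINITION OF THE ALGORITHM

For a hypercube $H$ of the cover and a row $z$, let $w_H(z)=p_H$ if $z$ agrees with $H$, and 0 otherwise. Because the cover is disjoint, the sum of $w_H(z)$ over the hypercubes for $a$ is $P(a|z)$. Thus $\sum_Hw_H(z)=1$.

For a set $T$ of parents, let $x^T$ be the row that equals $x$ on $T$ and $y$ elsewhere. For $F\subseteq C$, the *interval* $[F,C]$ is the family of sets $T$ with $F\subseteq T\subseteq C$.

**Definition 5** *A* grouping *is a family of pairwise disjoint intervals whose union contains every subset of every scope. Its* root *is the unique interval with $F=\emptyset$.*

For an interval $I=[F,C]$ of the grouping, define

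$$\varphi(I,H)=\sum_{G\subseteq F}(-1)^{|G|}\,w_H\big(x^{C-G}\big). \tag{6}$$

This number depends on $x$ only through the parents in $C\cap S_H$. It is zero unless $F\subseteq S_H$, since otherwise the terms cancel in pairs.

Form a graph whose vertices are the intervals and the hypercubes. If $\varphi(I,H)>0$, there is an arc from $I$ to $H$. If $\varphi(I,H)<0$, there is an arc from $H$ to $I$. In both cases its weight is $|\varphi(I,H)|$. Each hypercube also has an *exit* of weight $w_H(x)$. The algorithm is as follows:

1. Start at the root.
2. At an interval $[F,C]$, read the parents in $C$. Choose an outgoing arc with probability proportional to its weight, and follow it.
3. At a hypercube $H$, read the parents in $S_H$. Choose among the outgoing arcs and the exit, with probability proportional to weight.
4. If the exit was chosen, output the value that $H$ assigns to $v$. Otherwise follow the arc and go to step 2.

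At each step, the parents just read determine all the weights that are needed.

**Theorem 6** *For every grouping and all rows $x$ and $y$, the algorithm halts with probability 1 and outputs $a$ with probability $P(a|x)$. Its expected number of visits to vertices is at most $1+\Phi$, where $\Phi=\sum_{I,H}|\varphi(I,H)|$.*

Proof: We first check conservation. Since $\sum_Hw_H=1$ at every row, (6) gives

$$\sum_H\varphi(I,H)=\sum_{G\subseteq F}(-1)^{|G|}, \tag{7}$$

which is 1 at the root and 0 at every other interval.

Next, let $d_H(T)=\sum_{G\subseteq T}(-1)^{|G|}w_H(x^{T-G})$. This is zero unless $T\subseteq S_H$. Möbius inversion gives $w_H(x^U)=\sum_{T\subseteq U}d_H(T)$ for every set $U$. Substituting in (6), the coefficient of $d_H(T)$ for $T\subseteq C$ is $\sum_{G\subseteq F-T}(-1)^{|G|}$. Hence $\varphi(I,H)=\sum_{T\in I}d_H(T)$. By definition 5,

$$\sum_I\varphi(I,H)=\sum_{T\subseteq S_H}d_H(T)=w_H(x). \tag{8}$$

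For a vertex $u$, let $in(u)$ be the total weight entering it, and let $out(u)$ be the total weight leaving it, including any exit. Equations (7) and (8) say that $out(u)=in(u)+e(u)$, where $e$ is 1 at the root and 0 elsewhere. In particular, $out(u)>0$ at every vertex that the algorithm can reach.

Let $N_i(u)$ be the expected number of times $u$ occurs among the first $i$ vertices visited. We claim that $N_i(u)\le out(u)$. This holds for $i=0$. If it holds for $i$, then summing over the arcs into $u$ gives

$$N_{i+1}(u)=e(u)+\sum_{u'\to u}N_i(u')\,\frac{weight(u',u)}{out(u')}\le e(u)+in(u)=out(u).$$

The expected total number of visits is therefore at most $\sum_u out(u)=\Phi+1$, and the algorithm halts with probability 1.

The claim also shows that the probability of leaving by the exit of $H$ is at most $w_H(x)$. These probabilities sum to 1, and so do the numbers $w_H(x)$. Equality must therefore hold for every $H$. Summing over the hypercubes for $a$ gives $P(a|x)$. Q.E.D.

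### 3.3 NUMBER OF READS

The finest grouping already gives a bound that depends only on the width.

**Theorem 7** *A node with a disjoint cover of width $c$ has an exact simulator making at most $c\,3^c$ expected reads on every row, whatever the numbers of parents and values.*

Proof: Take any $y$, and use the intervals $[T,T]$ for all subsets $T$ of scopes. The first visit reads nothing, and each other visit reads at most $c$ parents. Let $U$ contain each parent independently with probability $1/3$. By (6),

$$\Phi\le\sum_H\sum_{T\subseteq S_H}2^{|S_H-T|}\,w_H(x^{T})=\sum_H3^{|S_H|}\,\mathbb E\,w_H(x^U)\le3^c.$$

Apply theorem 6. Q.E.D.

By theorem 1, an overlapping cover of width $c$ also gives a bound depending only on $c$, namely $2c^2\,9^{c^2}$. When the parents are independent and the scopes are few, a coarser grouping does much better.

**Theorem 8** *Let $v$ have a disjoint cover of width $c$ with at most $s$ distinct scopes, where $s\ge2$. Let the parents be independent, with any given priors. For every integer $j\ge1$ there is an exact simulator whose expected number of reads, averaged over the rows, is at most*

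$$2c\,s^{1/j}\sum_{i\le j}\binom ci2^i. \tag{9}$$

*For a suitable $j$, this is at most $2c(2c+1)\,4^{\sqrt{\log s\,\log(2c+1)}}$.*

Proof: Let $R=s^{1/j}>1$. For a set $F$ of parents, let $s_F$ be the number of distinct scopes that contain $F$. We build a grouping recursively. A call with disjoint sets $(F,X)$ is responsible for the sets that contain $F$ and avoid $X$. The first call is $(\emptyset,\emptyset)$.

If $s_F=0$, none of these sets is a subset of a scope, and the call does nothing. Otherwise, let $C$ be the set of parents outside $X$ that belong to more than $s_F/R$ of the scopes containing $F$. Then $F\subseteq C$, and $|C|\le cR$ by counting. The call outputs the interval $[F,C]$. It then lists the parents outside $C\cup X$ as $u_1,u_2,\dots$, and makes the calls

$$\big(F\cup\{u_i\},\ X\cup\{u_1,\dots,u_{i-1}\}\big),\qquad i=1,2,\dots$$

A set for which the call is responsible either lies in $[F,C]$ or has a first member in this list. In the latter case it is passed to exactly one new call. The intervals that are output thus form a grouping.

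Each new call has $s_{F\cup\{u_i\}}\le s_F/R$. Every interval that is output therefore satisfies $1\le s_F\le s/R^{|F|}$, and so $|F|\le j$. Different intervals have different sets $F$, because they are disjoint.

The simulator draws $y$ from the prior, independently of $x$. The grouping depends on neither row. Since the parents are independent, every row $x^{C-G}$ in (6) is again distributed according to the prior. It follows that

$$\mathbb E\,|\varphi([F,C],H)|\le2^{|F|}\,\mathbb E\,w_H(x).$$

Only intervals with $F\subseteq S_H$ contribute, and $\sum_H\mathbb E\,w_H(x)=1$. Hence

$$\mathbb E\,\Phi\le\sum_{i\le j}\binom ci2^i.$$

Each visit reads at most $cR$ parents, so theorem 6 gives (9).

For the last claim, bound the sum by $(2c+1)^j$ and take $j=\big\lceil\sqrt{\log s/\log(2c+1)}\,\big\rceil$. Q.E.D.

The two sections can now be compared. Suppose that $\log s=o(c^2)$, and take $j=\lceil\sqrt{\log s}\,\rceil=o(c)$. Then (9) is at most $2c(4ec/j)^j=2^{o(c)}$. Theorem 4, on the other hand, gives cost $2^{\Omega(c)}$ with $\log s=4c^2$. For disjoint covers and independent parents, exponential cost thus becomes possible exactly when $\log s$ reaches the order of $c^2$.

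In terms of $s$, the lower bound of theorem 4 is $\Omega(2^{\sqrt{\log s}/10})$. The square root of $\log s$ in theorem 8 therefore cannot be replaced by any smaller power.

## 4 FUTURE WORK

For binary parents, the base of the exponential cost lies between $2^{1/5}$ and 2, and we have not determined it. Nor do we know whether the factor $\log(2c+1)$ can be removed from the exponent in theorem 8. That theorem assumes both a disjoint cover and independent parents. Removing the first assumption would make it apply directly to the maximal hypercubes used in the IB-MAP algorithm.

Our hard nodes are random and have very large tables. It would be useful to have explicit examples that meet the same bounds, and to know when the steps of the flow algorithm can be computed quickly from a compact description of the table.

## 5 SUMMARY

We asked whether the irrelevance recorded by IB hypercubes, which is established after a node takes its value, can be used in generating that value. For nodes with few values, a classical argument shows that it can. For many-valued nodes we showed that it may be of almost no use, even when the parents are independent fair coins. Hypercubes of width $c$ are compatible with a cost of $2^{\Omega(c)}$ reads, and hypercubes of polylogarithmic width are compatible with having to read nearly all the parents.

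We also gave an exact simulator for disjoint covers. It makes at most $c\,3^c$ expected reads on every row. With independent parents, its average number of reads can be made subexponential in $c$ whenever the cover has $2^{o(c^2)}$ scopes, and the lower bound shows that this condition cannot be relaxed to $2^{O(c^2)}$.

### References

[Ambainis *et al.*, 2016] A. Ambainis, M. Kokainis and R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. *Proc. CCC*, 2016.

[Austrin and Håstad, 2011] P. Austrin and J. Håstad. Randomly supported independence and resistance. *SIAM J. Computing* 40, 2011.

[Blum and Impagliazzo, 1987] M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *Proc. FOCS*, 1987.

[Boutilier *et al.*, 1996] C. Boutilier, N. Friedman, M. Goldszmidt and D. Koller. Context-specific independence in Bayesian networks. *Proc. UAI*, 1996.

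[Garsia and Milne, 1981] A. M. Garsia and S. C. Milne. A Rogers–Ramanujan bijection. *J. Combinatorial Theory A* 31, 1981.

[Harsha *et al.*, 2016] P. Harsha, R. Jain and J. Radhakrishnan. Partition bound is quadratically tight for product distributions. *Proc. ICALP*, 2016. arXiv:1512.01968.

[Jain and Klauck, 2010] R. Jain and H. Klauck. The partition bound for classical communication complexity and query complexity. *Proc. CCC*, 2010. arXiv:0910.4266.

[Jain *et al.*, 2014] R. Jain, T. Lee and N. K. Vishnoi. A quadratically tight partition bound for classical communication complexity and query complexity. arXiv:1401.4512.

[Kleitman and Winston, 1982] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 1982.

[Köhler-Schindler and Steif, 2024] L. Köhler-Schindler and J. E. Steif. A study of distributional complexity measures for Boolean functions. arXiv:2408.12995.

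[Kumar and Kuželka, 2021] N. Kumar and O. Kuželka. Context-specific likelihood weighting. *Proc. AISTATS*, 2021. arXiv:2101.09791.

[Littlestone and Warmuth, 1986] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 1994.

[Santos and Shimony, 1994] E. Santos Jr. and S. E. Shimony. Belief updating by enumerating high-probability independence-based assignments. *Proc. UAI*, 1994.

[Santos *et al.*, 1996] E. Santos Jr., S. E. Shimony and E. Williams. Sample-and-accumulate algorithms for belief updating in Bayes networks. *Proc. UAI*, 1996. arXiv:1302.3602.

[Schramm and Sheffield, 2013] O. Schramm and S. Sheffield. A contour line of the continuum Gaussian free field. *Probability Theory and Related Fields* 157, 2013.

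[Shimony, 1991] S. E. Shimony. Algorithms for irrelevance-based partial MAPs. *Proc. UAI*, 1991.

[Smyth, 2002] C. Smyth. Reimer's inequality and Tardos' conjecture. *Proc. STOC*, 2002.

[Yamakawa and Zhandry, 2022] T. Yamakawa and M. Zhandry. Verifiable quantum advantage without structure. *Proc. FOCS*, 2022.
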